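# Hölder Jacobians and critical exponents for the Lagrange multiplier rule

Claude

*Autonomous unpublished manuscript*

We study Lagrange's rule in the form $dg\wedge dh_1\wedge\dots\wedge dh_m=0$ for problems in $\mathbf R^n$ with $m\ge1$ equality constraints and merely Hölder data. For a common Hölder degree $\alpha>m/(m+1)$ this product is a well defined distribution. We prove that, when it is continuous, it must vanish at a local solution if $\alpha>(m+1)/(m+2)$, and need not if $\alpha<(m+1)/(m+2)$. For one constraint and degrees $\alpha,\beta$ with $\alpha+\beta>1$, the rule holds above the line $\alpha+\beta+\max(\alpha,\beta)=2$ and fails below it. It also holds for $\alpha=\beta=2/3$.

There are two main new tools. The first is an interior mapping theorem, with the optimal exponent of metric regularity, for Hölder mappings whose Jacobian has a positive lower bound and obeys the chain rule. The second says that in the plane the chain rule for one component implies the chain rule for both.

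## 1. Introduction

The Lagrange multiplier rule is a consequence of the interior mapping theorem of Lyusternik and Graves [8]. Clarke [5] extended the rule to Lipschitz data, and Pourciau [13] treated both results in that class. For continuous data there are rules involving singular subgradients, see Borwein, Treiman and Zhu [3] and Guo and Ye [9]. These are informative under qualification conditions on the singular subgradients.

Khanh and Luan [12] looked for a calculus adapted to Hölder functions. They introduced subgradients that are homogeneous of degree $\alpha$ and derived a multiplier rule. An equality constraint $h=0$ enters their Theorem 3.2 through the subgradient of $|h|$. By their Proposition 2.19 this set contains $0$ at every feasible point, so the conclusion does not distinguish solutions from other feasible points. This leaves two questions. Is there a rule for Hölder equality constraints that reduces to Lagrange's for smooth data? How much Hölder continuity does it need?

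All these approaches differentiate the functions one at a time. Lagrange's condition for minimizing $f_1$ subject to $f_2=\dots=f_k=0$, however, involves only the product
$$\omega=df_1\wedge\dots\wedge df_k .$$
Let $f_i$ be Hölder of degree $\alpha_i$ and put $\sigma=\alpha_1+\dots+\alpha_k$. By the work of Young [16], Züst [18], and Brezis and Nguyen [4], $\omega$ has a canonical meaning as a distribution when $\sigma>k-1$, which we always assume. It may be a continuous form although the data are nowhere differentiable. So the following statement makes sense.

**(L)** *If $\omega$ is continuous near a local solution $\bar x$, then $\omega(\bar x)=0$.*

We prove (Theorem 3.2):

- (L) is true if $\sigma+\min\alpha_i>k$, and false if $\sigma+\max\alpha_i<k$. For a common degree the critical exponent is therefore $k/(k+1)$.
- For one constraint ($k=2$), (L) is true whenever $\sigma+\max\alpha_i>2$, and also for $\alpha_1=\alpha_2=2/3$.

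When $\sigma+\min\alpha_i>k$ we also obtain a Fritz John rule with inequality constraints and no assumption on the products (Theorem 3.1). Both results rest on an interior mapping theorem (Theorem 2.6). In particular, for such degrees a mapping between $k$-dimensional spaces with Jacobian at least $c>0$ is open and has locally finite fibres. This is a Hölder counterpart of Reshetnyak's theorem [14].

The exponent $k/(k+1)$ is known in geometry. Conti, De Lellis and Székelyhidi [6] used commutator estimates to prove a degree formula above $2/3$. For a common degree above $k/(k+1)$, Gladbach and Olbermann [7] proved the chain rule for Jacobians that are measures, and asked what happens below this value. Li and Schikorra [10] showed in the same range that a positive Jacobian makes a mapping sense-preserving. Openness needs a further argument, since it can fail for continuous $W^{1,k}$ mappings whose Jacobian has a positive lower bound [17]. For mappings of a disc into the Heisenberg group, which correspond to $k=2$ and $\omega=0$, Züst [19] proved rigidity above $2/3$, and Wenger and Young [15] gave counterexamples below it.

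Our Lemma 2.1 is a form of the constructions in [4], [18], and Lemma 2.3 is the commutator argument of [6]. Proposition 2.4 borrows the idea of working along level sets from Alberti, Bianchini and Crippa [1], and that of splitting into monotone functions from Bianchini and Tonon [2]. Those papers concern Lipschitz and BV functions. The counterexamples use an iteration in the manner of Nash [11].

## 2. Hölder mappings and Hölder Jacobians

Let $\Omega\subset\mathbf R^n$ be open, $2\le k\le n$ and $\alpha=(\alpha_1,\dots,\alpha_k)\in(0,1]^k$. Put
$$\sigma=\sum\alpha_i,\quad \theta=\sigma-k+1,\quad \alpha_-=\min\alpha_i,\quad\alpha_+=\max\alpha_i,\quad \rho(y)=\max_i|y_i|^{1/\alpha_i}.$$
We always assume $\theta>0$. We write $F=(f_1,\dots,f_k)\in C^\alpha(\Omega)$ if each $f_i$ is locally Hölder of degree $\alpha_i$. The symbol $F_j\rightharpoonup F$ means locally uniform convergence with locally uniformly bounded Hölder constants.

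Fix a constant $k$-vector $\xi$; for $n=k$ we take $\xi=e_1\wedge\dots\wedge e_k$. For Lipschitz $F$ set
$$JF=[f_1,\dots,f_k]=\langle df_1\wedge\dots\wedge df_k,\xi\rangle .$$
Define vector fields $X_i$ by $X_i\cdot\nabla u=[f_1,\dots,u,\dots,f_k]$, with $u$ in the $i$-th place. Then
$$\operatorname{div}X_i=0,\qquad X_i\cdot\nabla f_j=\delta_{ij}JF,\qquad JF=\operatorname{div}(f_iX_i).\tag1$$

Let $\eta$ be a smooth, radially nonincreasing mollifier supported in the unit ball, and write $u^t=\eta_t*u$. The gradient $\kappa_t$ of the Newtonian potential of $\delta_0-\eta_t$ vanishes outside $B(0,t)$, and
$$u-u^t=\operatorname{div}(\kappa_t*u),\qquad\|\kappa_t\|_{L^1}=Ct.\tag2$$

**LEMMA 2.1.** *Let $F\in C^\alpha(\Omega)$ and $\psi\in C^\infty(\mathbf R^k)$.*

a) *The limit $T_\psi F=\lim_{t\downarrow0}\psi(F^t)JF^t$ exists in distributions. It depends locally on $F$, is continuous in $\psi$ for locally uniform convergence, and equals $\psi(F)JF$ for Lipschitz $F$.*

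b) *If $F_j\rightharpoonup F$, then $T_\psi F_j\to T_\psi F$.*

c) *Let all Hölder constants be at most $1$. For $y\in\mathbf R^k$ and $\ell>0$ put $z(x)=(\ell^{-\alpha_i}(f_i(x)-y_i))_i$. Let $Z$ be a smooth vector field on $\mathbf R^k$ and $\psi(u)=(\operatorname{div}Z)\big((\ell^{-\alpha_i}(u_i-y_i))_i\big)$. Then at distance greater than $\ell$ from $\partial\Omega$ we have $T_\psi F=\operatorname{div}V$, where $V$ is continuous and*
$$|V(x)|\le C(n,\alpha,\xi)\,\ell^\theta\sup_{|z'-z(x)|_\infty\le1}\big(|Z(z')|+|\operatorname{div}Z(z')|\big).\tag3$$

Proof. Locally $|\nabla f_i^t|+|\partial_tf_i^t|\le Ct^{\alpha_i-1}$. Let $X_i^t$ be the fields belonging to $F^t$, and $\Xi^t=\sum_i(\partial_tf_i^t)X_i^t$. Then $|X_i^t|\le Ct^{\theta-\alpha_i}$ and $|\Xi^t|\le Ct^{\theta-1}$. By (1),
$$\partial_t\big(\psi(F^t)JF^t\big)=\operatorname{div}\big(\psi(F^t)\Xi^t\big).$$
Hence the limit exists, and
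$$T_\psi F=\psi(F^t)JF^t-\operatorname{div}\int_0^t\psi(F^s)\Xi^s\,ds.\tag4$$
This gives a); for Lipschitz $F$ use dominated convergence. The integral in (4) is $O(t^\theta)$ uniformly for the $F_j$, and the first term converges for fixed $t$. This gives b). For c), take $t=\ell$ in (4). By (1),
$$\psi(F^\ell)JF^\ell=\operatorname{div}\sum_i\ell^{\alpha_i}Z_i(z^\ell)X_i^\ell ,$$
and $|z^s-z|_\infty\le1$ for $s\le\ell$. ■

We now write $JF=[f_1,\dots,f_k]=T_1F$ for all $F\in C^\alpha$. This is linear in $\xi$, and so defines the form $df_1\wedge\dots\wedge df_k$. It is the only extension of the smooth product that is continuous under $\rightharpoonup$. Multilinearity and the rules for affine changes of variables pass to the limit. So does the identity
$$[G_1(f_1),\dots,G_k(f_k)]=T_\psi F,\qquad \psi(y)=\prod G_i'(y_i),\tag5$$
for smooth $G_i$.

**DEFINITION 2.2.** $F$ is *regular* if $\nu=JF$ is a Radon measure and the chain rule $T_\psi F=\psi(F)\nu$ holds for all smooth $\psi$.

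**LEMMA 2.3.** *Let $F\in C^\alpha(\Omega)$ and let $\nu=JF$ be a Radon measure. Let $u:\Omega\to\mathbf R^l$ be locally Hölder of degree $\beta$.*

a) *If $\sigma+\beta>k$, then $\psi(u^t)JF^t\to\psi(u)\nu$ for all smooth $\psi$.*

b) *If $\sigma+\beta=k$, there is a locally bounded $b:\Omega\to\mathbf R^l$ such that, along some sequence $t\downarrow0$, we have $\psi(u^t)JF^t\to\psi(u)\nu+\nabla\psi(u)\cdot b$ for all smooth $\psi$.*

Proof. By (4), $JF^t-\nu=\operatorname{div}R_t$ with $R_t=O(t^\theta)$. Also $JF^t=O(t^{\theta-1})$. By (2),
$$JF^t-\nu^t=\operatorname{div}S_t,\qquad S_t=\kappa_t*JF^t+\eta_t*R_t=O(t^\theta).$$
Thus
$$\psi(u^t)JF^t=\psi(u^t)\nu^t+\operatorname{div}(\psi(u^t)S_t)+\nabla\psi(u^t)\cdot b_t,$$
where $b_t=-Du^t\,S_t=O(t^{\sigma+\beta-k})$. The first term tends to $\psi(u)\nu$ and the second to $0$. In case a), $b_t\to0$. In case b), take a local weak-$*$ limit of $b_t$. ■

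In the plane one can go beyond this estimate.

**PROPOSITION 2.4.** *Let $n=k=2$ and $F=(g,h)\in C^\alpha(\Omega)$. Suppose that $\nu=[g,h]$ is a Radon measure and that $[g,H(h)]=H'(h)\nu$ for all smooth $H$. Then $F$ is regular.*

Proof. Let $D=\overline{B(a,r)}\subset\Omega$. If $v,u$ are Hölder on $D$ of degrees $\alpha_1,\alpha_2$, the Stieltjes integrals $I(s)=\oint_{\partial B(a,s)}v\,du$ exist and are continuous under $\rightharpoonup$, by [16]. In particular $I$ is continuous on $(0,r]$. Stokes' formula and approximation give, for radial test functions,
$$\big\langle[v,u],\phi(|\cdot-a|)\big\rangle=-\int_0^r\phi'(s)I(s)\,ds.\tag6$$
Hence, if $[v,u]$ is a finite measure on $B(a,r)$, its value on $B(a,r)$ is $I(r)$.

Call a function $u$ on $D$ *admissible* if it is Hölder of degree $\alpha_2$, $\nu_u=[g,u]$ is a finite measure on $B(a,r)$, and $[g,H(u)]=H'(u)\nu_u$ for all smooth $H$. Write $\|\nu_u\|$ for the total variation. We claim that for admissible $u$ and smooth $G$,
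$$\Big|\oint_{\partial D}G(g)\,du\Big|\le\max_{g(D)}|G'|\cdot\|\nu_u\|.\tag7$$
In steps 1–4, topological notions are relative to $D$.

1\. *Monotone functions.* Suppose that all sets $\{u>t\}$ and $\{u<t\}$ are connected. Being open, they are path connected. Four points in cyclic order on the circle cannot belong to them alternately, for the two connecting paths would meet. Therefore $u$ is monotone on each of the two arcs joining a minimum point of $u$ on the circle to a maximum point.

Let $a_t,b_t$ be the first points of these arcs at which $u=t$, labelled according to orientation. Then
$$\oint G(g)\,dH(u)=\int H'(t)\big(G(g(a_t))-G(g(b_t))\big)\,dt .$$
When $G$ is the identity, the left side equals $\int H'(u)\,d\nu_u$. Since $H$ is arbitrary, $\int|g(a_t)-g(b_t)|\,dt\le\|\nu_u\|$. Taking $H$ to be the identity now gives (7).

2\. *Truncation.* Let $u$ be admissible, and let $v\le u$ be continuous and locally constant on $\{v<u\}$. We show that $v$ is admissible and $\nu_v=1_{\{v=u\}}\nu_u$.

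On each component $O_j$ of $\{v<u\}$ the function $v$ equals a constant $c_j$. We have $u>c_j$ in $O_j$ and $u=c_j$ on its boundary. Put $w_j=(H(u)-H(c_j))1_{O_j}$. A segment leaving $O_j$ meets its boundary, so every partial sum of the $w_j$ has Hölder constant at most $2\operatorname{Lip}(H)$ times that of $u$.

If $H$ is constant near $c_j$, then $w_j$ vanishes near the boundary of $O_j$, and locality gives
$$[g,w_j]=H'(u)1_{O_j}\nu_u .$$
For general $H$, multiply $H'$ by cutoffs increasing to $1_{\mathbf R\setminus\{c_j\}}$; by Lemma 2.1 b) the same formula holds. The series $\sum w_j=H(u)-H(v)$ converges pointwise, hence in the sense $\rightharpoonup$. Summing proves the assertion.

3\. *Splitting.* Let $u$ be admissible, with Hölder constant $K$. Let $\mu(x,p)$ be the supremum, over paths in $D$ from $x$ to $p$, of the minimum of $u$ on the path. Then $\mu$ is symmetric, and
$$u(x)-K|x-p|^{\alpha_2}\le\mu(x,p)\le u(x),\qquad \mu(x,p)\ge\min\{\mu(x,x'),\mu(x',p)\}.$$
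Take a dense sequence $p_1,p_2,\dots$ in $D$. Put $u_0=\min u$ and $u_N=\max_{i\le N}\mu(\cdot,p_i)$. By these inequalities $u_N$ has Hölder constant at most $K$, is locally constant on $\{u_N<u\}$, and increases uniformly to $u$. By step 2 it is admissible with measure $1_{E_N}\nu_u$, where the sets $E_N=\{u_N=u\}$ increase.

Let $v_N=u_N-u_{N-1}$ and $c=u_{N-1}(p_N)$. We have
$$u_{N-1}(x)\ge\min\{\mu(x,p_N),c\},\qquad c\ge\min\{\mu(x,p_N),u_{N-1}(x)\}.$$
It follows that $v_N=(\mu(\cdot,p_N)-c)_+$, and that $u_{N-1}=c$ wherever $v_N>0$. Consequently
$$H(v_N)-H(0)=H(u_N-c)-H(u_{N-1}-c).$$
So $v_N$ is admissible with measure $1_{E_N\setminus E_{N-1}}\nu_u$, and $\sum\|\nu_{v_N}\|\le\|\nu_u\|$. Since $u_N\rightharpoonup u$, inequality (7) for all the $v_N$ implies (7) for $u$.

4\. *Proof of (7).* For $t\ge0$ the set $\{v_N>t\}$ is empty or is a component of $\{u>c+t\}$. Thus it suffices to prove (7) for functions with connected strict superlevel sets. After a change of sign, it suffices to treat functions $u$ for which all sets $\{u<s\}$ are connected.

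Split such a $u$ once more. For $s\ge\min u$ the set $\{u\le s\}=\bigcap_{s'>s}\overline{\{u<s'\}}$ is a nonempty continuum, and it meets the closure of each component of $\{u>s\}$. Hence the complement of any one component is connected. Therefore all sets $\{v_N\le t\}$ are connected, and so are their increasing unions $\{v_N<t\}$. Step 1 applies to every $v_N$, and (7) follows.

5\. *Conclusion.* The function $u=H(h)$ is admissible on every closed disc in $\Omega$, with $\nu_u=H'(h)\nu$. Apply (7) to $\tau\mapsto G(\tau)-G'(g(a))\tau$. Locally uniformly in $a$ we obtain
$$\Big|\oint_{\partial B(a,s)}G(g)\,du-G'(g(a))\,\nu_u(B(a,s))\Big|\le Cs^{\alpha_1}|\nu|(B(a,s)).$$
Averaging by means of (6) gives
$$\big|\eta_t*[G(g),u]-G'(g)\,(\eta_t*\nu_u)\big|\le Ct^{\alpha_1}\,\eta_t*|\nu| .$$
As $t\downarrow0$ we get $[G(g),H(h)]=G'(g)H'(h)\nu$. By (5) the chain rule holds for polynomials $\psi$, and by Lemma 2.1 a) for all $\psi$. ■

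**THEOREM 2.5.** *Let $F\in C^\alpha(\Omega)$ and let $\nu=JF$ be a Radon measure. Then $F$ is regular in each of the following cases:*

(i) $\sigma+\alpha_->k$;

(ii) $n=k=2$ *and* $\sigma+\alpha_+>2$;

(iii) $n=k=2$ *and* $\alpha_1=\alpha_2=2/3$.

Proof. (i) This is Lemma 2.3 a) with $u=F$.

(ii) We may assume $\alpha_2=\alpha_+$. Lemma 2.3 a) with $u=f_2$, together with (5), verifies the hypothesis of Proposition 2.4.

(iii) By Lemma 2.3 b), $T_\psi F=\psi(F)\nu+\nabla\psi(F)\cdot b$. Suppose that $b$ is not zero almost everywhere. Choose a Lebesgue point $a$ of $b$ with $b(a)\ne0$ and $|\nu|(B(a,r))=O(r^2)$. After a rotation of the target, $b(a)=(b_0,0)$.

Put $F_r(x)=r^{-2/3}(F(a+rx)-F(a))$. Scaling gives
$$T_\psi F_r=\psi(F_r)\nu_r+\nabla\psi(F_r)\cdot b(a+r\,\cdot),\qquad \nu_r(E)=r^{-4/3}\nu(a+rE).$$
On bounded sets $\nu_r$ has total variation $O(r^{2/3})$. Along a sequence $r\downarrow0$ we have $F_r\rightharpoonup F_*=(g,h)$, and then $T_\psi F_*=b_0\,\partial_1\psi(F_*)$. In particular $[g,H(h)]=0$ for all $H$. Proposition 2.4 gives $T_\psi F_*=0$ for all $\psi$. For $\psi=y_1$ this contradicts $b_0\ne0$. ■

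We come to the interior mapping theorem. A distribution bounded below by a constant is a Radon measure. Hence its regularity hypothesis is automatic in the three cases of Theorem 2.5.

**THEOREM 2.6.** *Let $F\in C^\alpha(\Omega)$ be regular, let $JF\ge c>0$, and let $a\in\Omega$.*

(i) *$F$ is open. For $x$ near $a$ and $y\ne F(x)$ near $F(a)$,*
$$\operatorname{dist}(x,F^{-1}(y))\le C\,\rho(F(x)-y)^\theta\log\frac1{\rho(F(x)-y)}.\tag8$$

(ii) *If $n=k$, then (8) holds without the logarithm, and the number of points of $F^{-1}(y)$ in a fixed neighbourhood of $a$ is bounded independently of $y$.*

Proof. After shrinking $\Omega$ and dividing the $f_i$ by constants, we may assume that all Hölder constants are at most $1$. Let $\overline{B(a,3r)}\subset\Omega$ and $\nu=JF$. We use the notation $z(x)$ of Lemma 2.1 c).

(i) Let $x_0\in B(a,r)$, and let $\ell=\rho(F(x_0)-y)>0$ be small. Suppose that $\rho(F-y)>\ell/2$ on $B(x_0,d)$, where $\ell\le d\le r$. Then $|z|\ge1/2$ on this ball.

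Choose a smooth field $Z$ equal to $-e^{-2k|z|}z/|z|$ for $|z|\ge1/4$. For $|z|\ge1/2$,
$$\operatorname{div}Z=\Big(2k-\frac{k-1}{|z|}\Big)e^{-2k|z|}\ge e^{-2k|z|}.$$
Put $w(x)=e^{-2k|z(x)|}$. Regularity and (3) give, on $B(x_0,d)$,
$$\operatorname{div}V=(\operatorname{div}Z)(z)\,\nu\ge cw,\qquad|V|\le C\ell^\theta w .$$
Testing with radial cutoffs shows that $W(s)=\int_{B(x_0,s)}w\,dx$ satisfies $cW(s)\le C\ell^\theta W'(s)$ for $s<d$. On $B(x_0,\ell)$ we have $|z|_\infty\le2$, so $W(\ell)\ge\ell^n/C$. Also $W(d)\le C$. Integration yields $d\le C_1\ell^\theta\log(1/\ell)$.

Hence for small $\ell$ there is a point $x_1$ with
$$|x_1-x_0|\le2C_1\ell^\theta\log(1/\ell),\qquad\rho(F(x_1)-y)\le\ell/2 .$$
Repeat this step, stopping if $y$ is attained. The steps have total length at most $C\ell^\theta\log(1/\ell)$. If $x_0$ is close to $a$, the points stay in $B(a,r)$ and converge to a point of $F^{-1}(y)$. This proves (8), and openness follows.

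(ii) For compact $E\subset\Omega$ put
$$\Theta(E,\ell)=\sup_y\ \ell^{-\sigma}\,\nu\{x\in E:\rho(F(x)-y)\le\ell\}.$$
We first show that $\Theta(E,\ell)$ stays bounded as $\ell\downarrow0$. Take a test function $\phi\ge1_E$, and a smooth $\chi\ge0$ equal to $1$ on $[-1,1]^k$ and supported in $(-2,2)^k$. Let
$$A(\ell)=\ell^{-\sigma}\int\phi\,\chi(z)\,d\nu .$$
Then $\ell A'(\ell)=-\ell^{-\sigma}\int\phi\,(\operatorname{div}Z)(z)\,d\nu$, where $Z_i=\alpha_iz_i\chi$. By regularity, (3) and $\nu\ge c$,
$$|\ell A'(\ell)|\le C\ell^\theta\,\Theta(\operatorname{supp}\phi,\,3^{1/\alpha_-}\ell)$$
for small $\ell$, uniformly in $y$.

Suppose that $\Theta=O(\ell^{-p})$ on all compact sets. Integrating, we get $\Theta=O(\ell^{\theta-p})$ on all compact sets if $p>\theta$, and $\Theta=O(1)$ if $p<\theta$. Start with some $p\ge\sigma$ that is not an integer multiple of $\theta$. After finitely many steps $\Theta$ is bounded.

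Now let $x_0\in B(a,r)$ and $P=\{y:\rho(y-F(x_0))<\ell\}$. This is a box of volume $2^k\ell^\sigma$. Let $U$ be the component of $B(a,2r)\cap F^{-1}(P)$ containing $x_0$. On the $\ell$-neighbourhood of $U$ we have $\rho(F-F(x_0))\le2^{1/\alpha_-}\ell$, so this neighbourhood has volume at most $C\ell^\sigma$. Since $U$ is connected, its volume is at least $C^{-1}\ell^{k-1}\operatorname{diam}U$. Therefore
$$\operatorname{diam}U\le C\ell^\theta .$$

For small $\ell$ it follows that $F(\partial U)\cap P=\emptyset$. So the degree $N=\deg(F,U,y)$ is constant for $y\in P$. For smooth $\psi\ge0$ with compact support in $P$, regularity gives
$$\int_U\psi(F)\,d\nu=\lim_{t\downarrow0}\int_U\psi(F^t)JF^t\,dx=N\int\psi\,dy .$$
The left side is positive if $\psi(F(x_0))>0$. Thus $N\ge1$, $F(U)=P$ and $\nu(U)\ge2^k\ell^\sigma$.

Taking $\ell=2\rho(F(x_0)-y)$ gives (8) without the logarithm. Finally, finitely many distinct points of one fibre in $B(a,r)$ have disjoint sets $U$ when $\ell$ is small. Their number is therefore bounded in terms of $\Theta$. ■

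**EXAMPLE 2.7.** The exponent $\theta$ is optimal for every $\alpha$. Let $n=k$, $w_1=\theta$ and $w_2=\dots=w_k=1$. Put
$$N(x)=\Big(\sum|x_i|^{2/w_i}\Big)^{1/2},\qquad f_i=x_iN^{\alpha_i-w_i},\qquad F(0)=0 .$$
On bounded sets $N$ is Lipschitz, $|f_i|\le N^{\alpha_i}$ and $|\nabla f_i|\le CN^{\alpha_i-1}$. Hence $F\in C^\alpha$. Since $\sum w_i=\sigma$ and $\sum w_ix_i\partial_iN=N$, we have, off the origin,
$$\det DF=\sum\alpha_i\,x_i\partial_iN/N\ge\alpha_- .$$
Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ near infinity. Then $\chi(N/\varepsilon)F\rightharpoonup F$, with Jacobians uniformly bounded by homogeneity. So $JF\ge\alpha_-$, and $F$ is regular by Lemma 2.1. At $x=(t,0,\dots,0)$ we have $\operatorname{dist}(x,F^{-1}(0))=|t|=\rho(F(x))^\theta$.

We next show that for low degrees the Jacobian puts no restriction on the shape of a mapping. For the rest of this section $\Omega=\mathbf R^k$.

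**LEMMA 2.8.** *There is $C_0=C_0(k)\ge1$ with the following property. Let $|\nabla f_i|\le1$ and $JF=\gamma+\operatorname{div}R$, where $\gamma\in[0,1]$ is constant and $|R|\le1$. For any $K_1,\dots,K_k\ge1$ there are $\tilde F$ and $\tilde R$ with $J\tilde F=\gamma+\operatorname{div}\tilde R$ and*
$$|\tilde f_i-f_i|\le C_0,\qquad|\nabla\tilde f_i|\le C_0K_i,\qquad|\tilde R|\le C_0/\min K_i .$$

Proof. Write $x=(x_1,x')$. Call a smooth function *tame* if it and its derivatives are bounded by constants depending only on $k$ and the order of differentiation.

1\. *Reduction to one direction.* We construct $G$ with $|G-F|\le C$, $DG$ tame, and $JG=\gamma+\partial_1p$ with $p$ tame.

Take a finite smooth partition of unity $\{\chi_a\}$ on $\mathbf R^{k-1}/\mathbf Z^{k-1}$, each member supported in a cube of side less than $1$. For $i=2,\dots,k$ take smooth functions $\beta_{ia}$ of integral $1$, supported in pairwise disjoint closed subintervals of $(0,1)$, and extend them periodically. Put $\zeta_i=\sum_a\beta_{ia}(x_1)\chi_a(x')$. Then $\int_0^1\zeta_i\,dx_1=1$. The support of $\zeta_i$ is covered by a periodic family of boxes, which we say have type $i$. The boxes of all types are at positive distance from one another.

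Choose linear mappings $A_i:\mathbf R^k\to\mathbf R^{k-1}$ with $[u,A_i]=\partial_iu$ for all $u$. Start from $\eta*F$. Near each box of type $i$, replace its last $k-1$ components by the affine mapping with linear part $A_i$ that agrees with them at the centre of the box. Do this with fixed cutoffs having disjoint supports. The result $H$ satisfies $|H-F|\le C$, and $DH$ is tame.

Changing one component at a time and using (1), we get $JH-\gamma=\operatorname{div}R_0$ with $|R_0|\le C$. By (2), the tame field $S=\eta*R_0+\kappa_1*(JH-\gamma)$ has the same divergence. For $i\ge2$ put
$$u_i(x)=\zeta_i(x)\int_{\lfloor x_1\rfloor}^{\lfloor x_1\rfloor+1}S_i(t,x')\,dt,\qquad v_i(x)=\int_0^{x_1}(S_i-u_i)(t,x')\,dt .$$
The function $u_i$ is tame and supported in boxes of type $i$. The function $v_i$ vanishes for integer $x_1$, so it is tame too. Let $G=H-(\sum_{i\ge2}u_i)e_1$. Then
$$JG=\gamma+\operatorname{div}S-\sum_{i\ge2}\partial_iu_i=\gamma+\partial_1p,\qquad p=S_1+\sum_{i\ge2}\partial_iv_i .$$

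2\. *Oscillation.* Let $\lambda=K_1\cdots K_k$ and $\tilde F=G+w$, where
$$w_1=-\frac{K_1}\lambda\,p\prod_{i\ge2}2\cos\lambda x_i,\qquad w_i=\frac{K_i}\lambda\sin\lambda x_i\quad(i\ge2).$$
Then $|w_i|\le CK_i/\lambda$, $|\nabla w_i|\le CK_i$, and $Jw=-\partial_1p\prod_{i\ge2}2\cos^2\lambda x_i$.

Expand $J(G+w)$ by multilinearity. A mixed term contains the $w_i$ with $i$ in a nonempty proper subset $I$ of $\{1,\dots,k\}$. By (1) it is the divergence of a field bounded by
$$C\lambda^{-1}\prod_{i\in I}K_i\le C/\min K_i .$$

The trigonometric polynomial $1-\prod_{i\ge2}2\cos^2s_i$ has mean zero. So it equals $\sum_{i\ge2}\partial_iU_i(s)$ for some trigonometric polynomials $U_i$. Therefore
$$JG+Jw-\gamma=\lambda^{-1}\sum_{i\ge2}\Big(\partial_i\big(U_i(\lambda x')\,\partial_1p\big)-\partial_1\big(U_i(\lambda x')\,\partial_ip\big)\Big),$$
which is the divergence of a field bounded by $C/\lambda$. ■

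**PROPOSITION 2.9.** *Let $\sigma+\alpha_+<k$. Let $F_0:\mathbf R^k\to\mathbf R^k$ be Lipschitz and equal to the identity outside a compact set. Then $F_0$ is a uniform limit of mappings $F\in C^\alpha(\mathbf R^k)$ with $JF=1$.*

Proof. Put $\varepsilon=k-\sigma-\alpha_+>0$. Note that $\alpha_+<1$, because $\sigma>k-1$. Let $K_i=M^{1-\alpha_i}$ and $K_*=\min K_i$, with $M$ so large that
$$C_0/K_*\le\tfrac12,\qquad C_0M^{-\varepsilon(1-\alpha_+)}\le\tfrac12 .$$
Integration in $x_1$ gives $JF_0=1+\operatorname{div}R_0$ with $|R_0|\le r_0$ for some $r_0>0$. Take $L\ge\max(1,\operatorname{Lip}F_0)$ and set
$$L_{iq}=L(C_0K_i)^q,\qquad r_q=r_0(C_0/K_*)^q,\qquad\ell_q=r_q\Big/\prod_iL_{iq}.$$

Suppose that $F_q$ satisfies $|\nabla f_{iq}|\le L_{iq}$ and $JF_q=1+\operatorname{div}R_q$ with $|R_q|\le r_q$. The functions $f_{iq}(\ell_qx)/(L_{iq}\ell_q)$ satisfy the hypotheses of Lemma 2.8, with $\gamma=1/\prod_iL_{iq}$ and $R(x)=R_q(\ell_qx)/r_q$. Apply the lemma and scale back. We obtain $F_{q+1}$ with the same properties at level $q+1$, and
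$$|f_{i,q+1}-f_{iq}|\le C_0L_{iq}\ell_q .$$

By interpolation, this difference has Hölder constant of degree $\alpha_i$ at most $C(M)L_{iq}\ell_q^{1-\alpha_i}$. Now
$$\ell_{q+1}/\ell_q\le\Big(K_*\prod_iK_i\Big)^{-1}=M^{-1-\varepsilon}.$$
So at each step $L_{iq}\ell_q^{1-\alpha_i}$ is multiplied by at most $C_0M^{-\varepsilon(1-\alpha_i)}\le1/2$. The same bound holds for $L_{iq}\ell_q$. Hence $F_q\rightharpoonup F\in C^\alpha$, and $JF=1$ because $r_q\to0$. Finally $|f_i-f_{i0}|\le2C_0r_0L^{1-k}$, which is small for large $L$. ■

## 3. Applications in optimization

Let $x$ vary in an open subset of $\mathbf R^n$, and let $2\le k\le n$. We consider the problem
$$\begin{cases}\text{minimize }g_0(x),\\ g_i(x)\le0,\quad i=1,\dots,p,\\ h_j(x)=0,\quad j=2,\dots,k.\end{cases}\tag A$$
All $g_i$ are locally Hölder of degree $\alpha_1$, and $h_j$ is locally Hölder of degree $\alpha_j$. As before, $\sigma>k-1$. Put
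$$\omega_i=dg_i\wedge dh_2\wedge\dots\wedge dh_k .$$
For a feasible point $\bar x$, let $I_0$ consist of $0$ and the indices of the active inequalities. The local averages of $\omega_i$ form the following set of constant $k$-forms:
$$W_i(r)=\Big\{\langle\omega_i,\phi\rangle:\ \phi\in C_c^\infty(B(\bar x,r)),\ \phi\ge0,\ \int\phi=1\Big\}.$$

**THEOREM 3.1.** *Let $\sigma+\alpha_->k$, and let $\bar x$ be a local solution of (A). Then for every small $r>0$,*
$$0\in\overline{\operatorname{co}}\bigcup_{i\in I_0}W_i(r).\tag9$$
*In particular, if the forms $\omega_i$, $i\in I_0$, are continuous near $\bar x$, there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ and*
$$\sum_{i\in I_0}\lambda_i\,\omega_i(\bar x)=0.\tag{10}$$

Proof. We may assume $g_0(\bar x)=0$. Suppose that (9) fails. Separation gives a $k$-vector $\xi$ and $c>0$ such that $\nu_i=[g_i,h]\ge c$ on $B(\bar x,r)$ for all $i\in I_0$. Here $h=(h_2,\dots,h_k)$.

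Let $g=(g_i)_{i\in I_0}$ and $M_\varepsilon(u)=\varepsilon\log\sum e^{u_i/\varepsilon}$. The partial derivatives of $M_\varepsilon$ are nonnegative and sum to $1$. By Lemmas 2.1 b) and 2.3 a),
$$[M_\varepsilon(g),h]=\lim_{t\downarrow0}\sum_i\partial_iM_\varepsilon(g^t)\,[g_i^t,h^t]=\sum_i\partial_iM_\varepsilon(g)\,\nu_i\ge c .$$
Letting $\varepsilon\downarrow0$, we see that $F=(\max_{I_0}g_i,h)$ satisfies $JF\ge c$.

By Theorems 2.5 (i) and 2.6 (i), $F$ is open near $\bar x$. Since $F(\bar x)=0$, there are points arbitrarily close to $\bar x$ at which $h=0$ and $g_i<0$ for all $i\in I_0$. They are feasible and better than $\bar x$, a contradiction. To obtain (10), let $r\downarrow0$ in (9). ■

For $C^1$ data, (10) says that either the $dh_j(\bar x)$ are linearly dependent or $\sum\lambda_idg_i(\bar x)$ lies in their span. This is the Fritz John rule. In a normed space, the theorem applies on every finite dimensional affine subspace through $\bar x$ of dimension at least $k$.

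Now omit the inequalities, and write $F=(g_0,h_2,\dots,h_k)$ and $\omega=\omega_0$.

**THEOREM 3.2.** *Let $2\le k\le n$ and $\sigma>k-1$.*

a) *If $\sigma+\alpha_->k$, then (L) holds for all $F\in C^\alpha$.*

b) *If $k=2$, then (L) holds for all $F\in C^\alpha$ whenever $\sigma+\alpha_+>2$ or $\alpha_1=\alpha_2=2/3$.*

c) *If $\sigma+\alpha_+<k$, there is a problem with $F\in C^\alpha(\mathbf R^n)$ which has a local solution although $\omega=dx_1\wedge\dots\wedge dx_k$ everywhere.*

Proof. a) This is contained in Theorem 3.1.

b) Suppose that $\omega$ is continuous near $\bar x$ and $\omega(\bar x)\ne0$. After permuting and reflecting coordinates, $JF\ge c>0$ near $\bar x$ for $\xi=e_1\wedge e_2$. Write $x=(u,v)\in\mathbf R^2\times\mathbf R^{n-2}$. Approximation by $F^t$ gives
$$\langle JF,\phi(u)\chi(v)\rangle=\int\chi(v)\,\langle JF(\cdot,v),\phi\rangle\,dv .$$
The integrand is continuous by Lemma 2.1 b). Hence the planar mapping $F(\cdot,\bar v)$ has Jacobian at least $c$ near $\bar u$. By Theorems 2.5 and 2.6 it is open there, so $\bar x$ is not a local solution.

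c) Let first $n=k$, and let $B$ be the closed unit ball. Proposition 2.9 provides $F=(g_0,h)\in C^\alpha$ with $JF=1$ and
$$|F(x)-(|x|^2,x')|\le\tfrac14\quad\text{on }B .$$
The mapping $x'\mapsto x'-h(0,x')$ sends the ball $|x'|\le1/4$ into itself. By Brouwer's theorem there is a feasible point $(0,x')$ with $|x'|\le1/4$, and there $g_0\le5/16$. On $\partial B$ we have $g_0\ge3/4$. So the minimum of $g_0$ on the compact set $B\cap\{h=0\}$ is attained inside $B$, at a local solution. For $n>k$, let $F$ be independent of the remaining variables. ■

In particular, for one constraint and a common degree greater than $1/2$, the rule (L) holds if and only if that degree is at least $2/3$.

**EXAMPLE 3.3.** Let $W(t)=\sum_{j\ge0}2^{-3j/4}\cos2^jt$, a nowhere differentiable function that is Hölder of degree $3/4$. For $\varphi\in C^1(\mathbf R)$ consider
$$g_0=\varphi(x_1)+W\big(x_2+W(x_1)\big)\to\min,\qquad h=x_2+W(x_1)=0 .$$
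The data have degrees $9/16$ and $3/4$. Thus $\sigma+\alpha_-=30/16<2<33/16=\sigma+\alpha_+$, and Theorem 3.2 b) applies. Replacing $W$ by its partial sums and using Lemma 2.1 b), we find $\omega=\varphi'(x_1)\,dx_1\wedge dx_2$. The rule gives $\varphi'(\bar x_1)=0$, which is the condition obtained by eliminating the constraint.

**REMARK 3.4.** Condition (9) excludes a point only if, for some $\xi$, the active products have a positive lower bound near that point. For many Hölder data there is no such bound. Also, Theorem 3.2 does not cover the following degrees: for $k=2$, the points of the line $\sigma+\alpha_+=2$ with $\alpha_1\ne\alpha_2$; for $k\ge3$, the band $\sigma+\alpha_-\le k\le\sigma+\alpha_+$. For a common degree this band is the single value $k/(k+1)$.
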